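\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theor}{Theorem}
\newtheorem{defi}[theor]{Definition}
\newtheorem{lemma}[theor]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\begin{center}
{\Large Universal sampling sets made of few subspaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how many subspaces of dimension $h$ are needed for their union to determine every function on $\F_p^r$ with at most $t$ non-zero Fourier coefficients. Morotti's construction uses about $4tr/h$. We show that $(1+o(1))(r/h)\log_2(2t)$ suffice for every prime $p$, provided $h^3$ is large compared with $r^2\log(2t)\log^2r$. This is asymptotically optimal when $r/h$ and $t$ grow. For fixed $r/h>1$ the answer has order $\log t$ for all $t$ up to $2^{cr/\log^2r}$, whereas the method of subspace designs gives this order only for $t=O(r)$. A constant multiple of this number of subspaces allows stable reconstruction. For fixed $p$ and $h$ as small as $C\log r\log(tr)$ we determine the answer up to a factor $O(\log r)$.
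\end{abstract}

\section{Introduction}

Many deterministic algorithms for Fourier sparse functions are based on aliasing. The function is restricted to a subgroup, and one short Fourier transform gives the sums of its coefficients over the cosets of the annihilator. A coefficient which is alone in its coset can then be read off. For cyclic groups this was developed in \cite{Iw}. For $\F_p^r$, Morotti \cite{Mo} showed that the union of $4t(\lceil r/h\rceil-1)+1$ suitable subspaces of dimension $h$ allows the stable reconstruction of all functions with $t$ large coefficients.

Later work has concentrated on the number of sampling points. Cheraghchi and Indyk \cite{CI} obtained $t^{1+\alpha}r^{O(1)}$ points for $p=2$, by taking the subspaces from the lossless condensers of Guruswami, Umans and Vadhan \cite{GUV}. However, a union of subspaces has a second natural measure of complexity. This is the {\em number of subspaces}, that is, the number of Fourier transforms of length $p^h$ which have to be computed. Its least possible value, for given $p$, $r$, $h$ and $t$, does not seem to have been considered.

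Related questions have been studied in two other areas. In discrete tomography, $O(\log t\log\log t)$ generic projections determine every set of $t$ points in the real plane \cite{MPS}, and about $\log t$ are needed (see \cite{AL} for the history). Genericity is not available over a small field. In coding theory, Brakensiek, Chen, Dhar and Zhang \cite{BCDZ} combined the subspace designs of \cite{GK} with a Brascamp--Lieb inequality. Their result gives the right number of subspaces, but only when $h$ exceeds the dimension spanned by the unknown frequencies. In general this requires $h\geq 2t-1$, so that the group is exponentially large in $t$.

Here we obtain the right number with $h$ polylogarithmic in $t$, for instance when $r/h$ is bounded. The construction is the same for all primes. We write a frequency as an array, shift its rows against each other, and replace each resulting column by a Vandermonde syndrome. Within a set of $t$ frequencies, each row can be predicted from left to right with at most $\frac12\log_2t$ mistakes on average. If two frequencies alias, then many of their mistakes must lie on one diagonal of the array. Different subspaces use almost disjoint diagonals, so this cannot happen often. Predicting symbols in order to condense a source goes back to \cite{TUZ}, and shifts and leading positions were used for dimension expanders in \cite{DS}.

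Our aim is not to reduce the total number of points. We need larger subspaces than the smallest ones allowed in \cite{Mo,CI}, and for those the question remains open.

\section{Notation}

Let $p$ be a prime and let $1\leq h<r$ and $t\geq1$ be integers with $2t\leq p^r$. Logarithms and entropies are taken to base 2 unless another base is shown. Throughout,
\[m:=r/h,\qquad k:=\log(2t).\]
For $y\in\F_p^r$ let $\chi_y(x):=e^{2\pi i\langle x,y\rangle/p}$. We write a function $f:\F_p^r\to\C$ as $f=\sum_y\widehat f(y)\chi_y$, and call it {\em $t$-sparse} if $\widehat f$ has at most $t$ non-zero values. Let $\sigma_t(f)$ be the sum of the $p^r-t$ smallest values of $|\widehat f|$.

A set $\Gamma\subseteq\F_p^r$ is {\em $t$-universal} if every $t$-sparse function is determined by its restriction to $\Gamma$. Equivalently, no non-zero $2t$-sparse function vanishes on $\Gamma$. We call $\Gamma$ {\em $t$-stable} if from $f|_\Gamma$ one can compute, for every $f$, a $t$-sparse $f'$ with
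\[\|\widehat f-\widehat{f'}\|_1\leq4\sigma_t(f).\]
The guarantee in \cite{Mo} is of this form, with $1+3\sqrt2$ in place of 4. Let $\nu=\nu(p,r,h,t)$ be the least number of subspaces of dimension $h$ whose union is $t$-universal.

For $H\leq\F_p^r$ let $H^\perp$ be its orthogonal space. The characters $\chi_y$ and $\chi_{y'}$ agree on $H$ exactly when $y-y'\in H^\perp$. So
\begin{equation}\label{alias}
f|_H=0\quad\Longleftrightarrow\quad\sum_{y\in F}\widehat f(y)=0\ \mbox{ for every coset $F$ of $H^\perp$.}
\end{equation}
For $S\subseteq\F_p^r$ let $N_H(S)$ be the number of $y\in S$ such that $y+H^\perp$ contains another element of $S$. We say that $H_1,\ldots,H_n$ are {\em $\theta$-isolating} if
\[\sum_{i=1}^nN_{H_i}(S)\leq\theta n|S|\qquad\mbox{whenever }|S|\leq2t.\]

If $\pi$ is an $\F_p$-linear map on $\F_p^r$ of rank at most $h$, a subspace {\em attached to $\pi$} is any subspace $H$ of dimension $h$ containing $(\ker\pi)^\perp$. Then $\pi$ is constant on the cosets of $H^\perp$.

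\section{Numbers of subspaces}

We first state the results and compare them with earlier bounds.

\begin{theor}\label{main}
There is an absolute constant $C$ with the following property. If $0<\varepsilon\leq1$ and $h\geq C\varepsilon^{-3}m^2k\log^2r$, then
\[\left\lfloor\frac{r-\lfloor k\rfloor}{h}\right\rfloor\lfloor k\rfloor<\nu(p,r,h,t)\leq(1+\varepsilon)mk+1,\]
and some union of $\lceil21mk\rceil$ subspaces of dimension $h$ is $t$-stable. If also $h\geq C\varepsilon^{-3}m^3k^2\log r$, bases of all these subspaces can be constructed deterministically in time polynomial in $r$ and $\log p$.
\end{theor}

In particular, uniformly in $p$,
\[\nu(p,r,h,t)\sim\frac rh\log_2t\]
when $t$, $m$ and $h/(m^2k\log^2r)$ all tend to infinity. For fixed $m>1$ there is $c>0$ such that $\nu=\Theta(\log t)$ for $2\leq t\leq2^{cr/\log^2r}$.

The second result has no restriction on the ratio $m$.

\begin{theor}\label{small}
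If $h\geq4000p^2(k+\log r)\log r$, then some explicit union of $\lceil4000p^2mk\log r\rceil$ subspaces of dimension $h$ is $t$-stable. If also $m\geq2$, then $\nu>mk/6$.
\end{theor}

\noindent
{\small
\begin{tabular}{|l|l|l|}
\hline
&Number $n$ of subspaces&Condition\\
\hline
\cite{Mo}&$4t(\lceil m\rceil-1)+1$&$p^h\geq n-1$\\
\hline
\cite{GUV,CI}, $p$ and $\alpha$ fixed&$O((rk)^{1+1/\alpha})$&$h\log p\geq(1+\alpha)k+\log n$\\
\hline
\cite{GUV}, $p$ fixed&$O(mk^2)$&$h\geq Ck\log n$\\
\hline
\cite{GK,BCDZ}&$\lfloor rk/(h-2t+2)\rfloor+1$&$h\geq2t$, $p>\max(r,hn)$\\
\hline
Theorem \ref{main}&$\lfloor(1+\varepsilon)mk\rfloor+1$&$h\geq C\varepsilon^{-3}m^2k\log^2r$\\
\hline
Theorem \ref{small}, $p$ fixed&$O(mk\log r)$&$h\geq C(k+\log r)\log r$\\
\hline
\end{tabular}}

\vspace{8pt}

The third and fourth rows are translations into our setting. The third comes from running the argument of \cite{GUV} over as large a field as $h$ permits. The fourth comes from Proposition 2.9 of \cite{BCDZ}, applied to the uniform distribution on the support of $\widehat f$. Theorem \ref{small} improves on the third row when $t$ grows faster than every power of $r$. An analogue of \cite{GUV} in large characteristic is given in \cite{KT}. Random subfamilies of the Reed--Solomon family used in \cite{Mo} are studied in \cite{LP}, where the dependence on $t$ is $\sqrt t$.

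\section{Construction of the sampling sets}

\begin{defi}\label{constr}
Let $n,b,c,d,\ell,A$ be positive integers. Put $q:=p^b$ and $\Lambda:=\ell+A$, and assume that
\begin{equation}\label{sizes}
d\leq q,\qquad r\leq bd\ell,\qquad bc\Lambda\leq h.
\end{equation}
Fix an $\F_p$-linear embedding of $\F_p^r$ in the space of arrays
\[y=(y_{j,x}),\qquad y_{j,x}\in\F_q,\quad1\leq j\leq d,\quad0\leq x<\ell,\]
and set $y_{j,x}:=0$ for all other integers $x$. Choose distinct $\beta_1,\ldots,\beta_d\in\F_q$ and let $v_j:=(1,\beta_j,\ldots,\beta_j^{c-1})$. Given shifts $a_{ij}\in\{0,\ldots,A-1\}$, for $1\leq i\leq n$ and $1\leq j\leq d$, define
\[\pi_i(y):=\Bigl(\sum_{j=1}^dy_{j,\lambda-a_{ij}}\,v_j\Bigr)_{0\leq\lambda<\Lambda}\in(\F_q^c)^\Lambda.\]
Let $H_i$ be a subspace attached to $\pi_i$. The sampling set is $H_1\cup\cdots\cup H_n$.
\end{defi}

Any $c$ or fewer of the vectors $v_j$ are linearly independent, by Vandermonde's determinant. The $\lambda$-th component of $\pi_i(y)$ depends only on the entries of $y$ on the {\em diagonal}
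\[D_{i,\lambda}:=\{(j,\lambda-a_{ij}):1\leq j\leq d\}.\]
For each $i$, the diagonals with $0\leq\lambda<\Lambda$ cover the array. The only property of the shifts which we need is that their {\em overlap}
\[R:=\max_{0\leq\lambda_1,\ldots,\lambda_n<\Lambda}\Bigl(nd-\Bigl|\bigcup_{i=1}^nD_{i,\lambda_i}\Bigr|\Bigr)\]
is small.

\begin{lemma}\label{shifts}
Let $n\geq1$ and $0<\delta\leq1$. Assume that one of the following holds:
\begin{enumerate}
\item[(i)] $h\geq2000\,\delta^{-3}mn\log^2r$,
\item[(ii)] $h\geq300\,\delta^{-3}mn^2\log r$.
\end{enumerate}
Then the data in Definition \ref{constr} can be chosen so that
\[d\leq(1+\delta)m(c+1)\qquad\mbox{and}\qquad R\leq\delta cn/2.\]
In case (i) random shifts work with probability at least $1-r^{-n}$. In case (ii) the shifts are explicit.
\end{lemma}

\begin{proof}
Let $c:=\lceil4\delta^{-1}\log r\rceil\leq5\delta^{-1}\log r$ in case (i), and $c:=\lceil n/\delta\rceil\leq2n/\delta$ in case (ii). In both cases let
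\[b:=\lceil\log_pr\rceil,\quad\Lambda:=\Bigl\lfloor\frac h{bc}\Bigr\rfloor,\quad A:=\Bigl\lfloor\frac{\delta\Lambda}4\Bigr\rfloor,\quad\ell:=\Lambda-A,\quad d:=\Bigl\lceil\frac r{b\ell}\Bigr\rceil.\]
We have $b\leq2\log r$ and $A\geq\delta h/(4bc)-2$. So $A\geq48mn/\delta$ in case (i), and $A\geq16mn/\delta\geq8mc$ in case (ii). Since $d\leq r\leq q$, the conditions \eqref{sizes} hold.

As $A\geq1$ we have $\Lambda\geq4/\delta$, and therefore $\Lambda\geq(1-\delta/4)h/(bc)$. Hence
\[\ell\geq(1-\delta/4)^2\frac h{bc}\geq\frac h{(1+\delta)bc},\]
which gives
\[d\leq(1+\delta)mc+1\leq(1+\delta)m(c+1)\leq4mc.\]

In case (i) choose the $a_{ij}$ independently and uniformly. Fix $\lambda_1,\ldots,\lambda_n$. Call $(i,j)$ a repeat if $\lambda_i-a_{ij}=\lambda_{i'}-a_{i'j}$ for some $i'<i$. The number of repeats is $nd-|\bigcup_iD_{i,\lambda_i}|$. Reveal the shifts in lexicographic order. Whatever the earlier shifts are, $(i,j)$ is a repeat with probability at most $n/A$. Let $u:=\lceil\delta cn/2\rceil$, so that $u\geq2n\log r$. The probability of at least $u$ repeats is at most
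\[\binom{nd}u\Bigl(\frac nA\Bigr)^u\leq\Bigl(\frac{en^2d}{Au}\Bigr)^u\leq\Bigl(\frac e6\Bigr)^u\leq r^{-2n}.\]
There are $\Lambda^n\leq r^n$ choices of the $\lambda_i$. So $R\leq u-1<\delta cn/2$ with probability at least $1-r^{-n}$.

In case (ii) take a prime $P$ with $4mc<P\leq8mc$, and let $a_{ij}$ be the least non-negative residue of $ij$ modulo $P$. Notice that $d,n<P\leq A$. If $i\neq i'$ and the diagonals $D_{i,\lambda}$ and $D_{i',\lambda'}$ meet in row $j$, then $(i-i')j\equiv\lambda-\lambda'\pmod P$, which determines $j$. So $R\leq\binom n2\leq\delta cn/2$.
\end{proof}

\section{Preliminaries to the reconstruction}

We now show that the subspaces $H_i$ are isolating. Fix a non-empty set $S\subseteq\F_p^r$, viewed as a set of arrays.

Let $1\leq j\leq d$ and $0\leq x<\ell$. For each word $w\in\F_q^x$ consider those $y\in S$ with $(y_{j,0},\ldots,y_{j,x-1})=w$. If there are any, choose a most frequent value of $y_{j,x}$ among them and call it the {\em prediction} after $w$ in row $j$. For $y\in S$ let $M(y)$ be the set of positions $(j,x)$ at which $y_{j,x}$ differs from the prediction after $(y_{j,0},\ldots,y_{j,x-1})$.

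Each prediction uses only its own row. So the sets $M(y)$ do not depend on the shifts, and the same sets serve for all $n$ subspaces.

\begin{lemma}\label{marks}
We have $\sum_{y\in S}|M(y)|\leq\frac d2|S|\log|S|$.
\end{lemma}

\begin{proof}
A probability distribution whose largest value is $\rho$ has entropy at least $2(1-\rho)$ (this is the bound of Hellman and Raviv \cite{HR}). Indeed, for $\rho\leq1/2$ the entropy is at least $\log(1/\rho)\geq2(1-\rho)$. For $\rho\geq1/2$ it is at least the binary entropy of $\rho$, which is at least $2(1-\rho)$ by concavity.

Let $Y$ be uniformly distributed on $S$, and write $\mathbf H$ for entropy. Applying the bound to each conditional distribution gives
\[\Pr\bigl[(j,x)\in M(Y)\bigr]\leq\tfrac12\mathbf H(Y_{j,x}\mid Y_{j,0},\ldots,Y_{j,x-1}).\]
By the chain rule, the sum over $x$ is at most $\frac12\mathbf H(Y)=\frac12\log|S|$. Summing over $j$ proves the lemma.
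\end{proof}

For $y\in S$ and $1\leq i\leq n$ define
\[w_i(y):=\max_{0\leq\lambda<\Lambda}|M(y)\cap D_{i,\lambda}|.\]

\begin{lemma}\label{collision}
If $y,y'\in S$ are distinct and $\pi_i(y)=\pi_i(y')$, then $w_i(y)+w_i(y')\geq c+1$.
\end{lemma}

\begin{proof}
Let $\lambda$ be minimal such that $y$ and $y'$ differ somewhere on $D_{i,\lambda}$. Let $J$ be the set of rows $j$ with $y_{j,\lambda-a_{ij}}\neq y'_{j,\lambda-a_{ij}}$. Comparing the $\lambda$-th components of $\pi_i(y)$ and $\pi_i(y')$ gives
\[\sum_{j\in J}\bigl(y_{j,\lambda-a_{ij}}-y'_{j,\lambda-a_{ij}}\bigr)v_j=0,\]
and so $|J|\geq c+1$.

Let $j\in J$ and $x:=\lambda-a_{ij}$. By the minimality of $\lambda$, the $j$-th rows of $y$ and $y'$ agree in all positions before $x$. The prediction at $(j,x)$ is therefore the same for both arrays. As $y_{j,x}\neq y'_{j,x}$, it is wrong for at least one of them. Thus $M(y)\cup M(y')$ contains at least $c+1$ elements of $D_{i,\lambda}$.
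\end{proof}

\begin{theor}\label{isol}
Under the assumptions of Lemma \ref{shifts} there are subspaces $H_1,\ldots,H_n$ of dimension $h$ such that, for every non-empty $S\subseteq\F_p^r$,
\[\frac1{|S|}\sum_{i=1}^nN_{H_i}(S)\leq(1+\delta)m\log|S|+\delta n.\]
\end{theor}

\begin{proof}
Take the subspaces of Definition \ref{constr}, with the data given by Lemma \ref{shifts}. Let $F$ be the intersection of $S$ with a coset of $H_i^\perp$, and assume that $|F|\geq2$. Averaging Lemma \ref{collision} over all pairs in $F$ gives $\sum_{y\in F}w_i(y)\geq(c+1)|F|/2$. Summing over these $F$, we obtain
\begin{equation}\label{low}
\frac{c+1}2N_{H_i}(S)\leq\sum_{y\in S}w_i(y).
\end{equation}

Now fix $y\in S$, and for each $i$ choose $\lambda_i$ attaining the maximum in $w_i(y)$. Let $\mu(z)$ be the number of diagonals $D_{i,\lambda_i}$ containing the position $z$. Then
\begin{equation}\label{up}
\sum_{i=1}^nw_i(y)=\sum_{z\in M(y)}\mu(z)\leq|M(y)|+\sum_{z:\,\mu(z)\geq1}(\mu(z)-1)\leq|M(y)|+R.
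\end{equation}
From \eqref{low}, \eqref{up} and Lemma \ref{marks} we have
\[\frac1{|S|}\sum_{i=1}^nN_{H_i}(S)\leq\frac d{c+1}\log|S|+\frac{2R}{c+1},\]
and the theorem follows from Lemma \ref{shifts}.
\end{proof}

\section{Reconstruction}

The next lemma is the standard passage from expansion to sparse recovery \cite{BGIKS}, which was used for Fourier sampling in \cite{CI}. We include the proof in order to have the constants. For a vector $z$ we write $z_T$ for the vector which agrees with $z$ on $T$ and vanishes elsewhere. All norms are $\ell^1$-norms.

\begin{lemma}\label{recover}
Let $H_1,\ldots,H_n$ be $\theta$-isolating and let $\Gamma$ be their union. If $\theta<1$, then $\Gamma$ is $t$-universal. If $\theta\leq1/10$, then $\Gamma$ is $t$-stable: it is enough to minimize $\|\widehat g\|$ subject to $g|_\Gamma=f|_\Gamma$, and to keep $t$ largest coefficients of a minimizer.
\end{lemma}

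\begin{proof}
Let $\theta<1$ and let $f\neq0$ be $2t$-sparse. Some element of the support of $\widehat f$ is alone in its coset of some $H_i^\perp$. So $f|_{H_i}\neq0$ by \eqref{alias}.

Now let $\theta\leq1/10$. We first show that if $z$ is the Fourier transform of a function vanishing on $\Gamma$, then
\begin{equation}\label{nsp}
\|z_T\|\leq\|z\|/4\qquad\mbox{whenever }|T|\leq t.
\end{equation}
Order $\F_p^r$ by decreasing $|z(y)|$ and cut it into consecutive blocks $T_0,T_1,\ldots$ of size $t$, the last one possibly smaller. We may assume that $T=T_0$. For each $i$, remove from $T$ its first element in each coset of $H_i^\perp$ which meets $T$, and let $B_i$ be the remaining set. Let $E_i:=(T+H_i^\perp)\setminus T$. By \eqref{alias} we have $\|z_{T\setminus B_i}\|\leq\|z_{B_i}\|+\|z_{E_i}\|$, so that
\begin{equation}\label{split}
\|z_T\|\leq2\|z_{B_i}\|+\|z_{E_i}\|.
\end{equation}
For $\tau>0$ let $S_\tau:=\{y\in T:|z(y)|>\tau\}$. Then $|B_i\cap S_\tau|\leq N_{H_i}(S_\tau)$. Summing over $i$ and integrating over $\tau$ gives $\sum_i\|z_{B_i}\|\leq\theta n\|z_T\|$. For $j\geq1$ we have
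\[\sum_i|E_i\cap T_j|\leq\sum_iN_{H_i}(T\cup T_j)\leq2\theta nt,\]
while $|z(y)|\leq\|z_{T_{j-1}}\|/t$ for $y\in T_j$. Hence $\sum_i\|z_{E_i}\|\leq2\theta n\|z\|$. Averaging \eqref{split} over $i$ now gives $(1-2\theta)\|z_T\|\leq2\theta\|z\|$, which proves \eqref{nsp}.

Let $a:=\widehat f$ and $\sigma:=\sigma_t(f)$. Let $u=\widehat g$ be a minimizer and $z:=u-a$. Let $T$ and $T'$ index $t$ largest entries of $a$ and of $u$ respectively. From $\|u\|\leq\|a\|$ we obtain $\|z_{T^c}\|\leq\|z_T\|+2\sigma$. By \eqref{nsp} it follows that $\|z\|\leq4\sigma$, and then that $\|z_T\|,\|z_{T'}\|\leq\sigma$. Therefore
\[\|a_T\|\leq\|u_T\|+\sigma\leq\|u_{T'}\|+\sigma\leq\|a_{T'}\|+2\sigma,\]
and so $\|a-u_{T'}\|=\|z_{T'}\|+\sigma+\|a_T\|-\|a_{T'}\|\leq4\sigma$.
\end{proof}

The lower bound is the cube construction of discrete tomography (see \cite{AL}), applied to groups of subspaces.

\begin{lemma}\label{cube}
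If $j:=\lfloor k\rfloor\leq r$, then $\nu>j\lfloor(r-j)/h\rfloor$.
\end{lemma}

\begin{proof}
Suppose that at most $j\lfloor(r-j)/h\rfloor$ subspaces of dimension $h$ are given. Divide them into $j$ groups of at most $\lfloor(r-j)/h\rfloor$ members, and let $U_l$ be the span of the $l$-th group. Since $\dim U_l^\perp\geq j$, we can choose linearly independent $y_1,\ldots,y_j$ with $y_l\in U_l^\perp$. The function $\prod_l(1-\chi_{y_l})$ has exactly $2^j\leq2t$ non-zero Fourier coefficients and vanishes on every $U_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound is Lemma \ref{cube}. For the upper bound take $\delta:=\varepsilon/3$ and $n:=\lfloor(1+\varepsilon)mk\rfloor+1\leq3mk$. If $C$ is large enough, condition (i) of Lemma \ref{shifts} holds. By Theorem \ref{isol} there are $n$ subspaces which are $\theta$-isolating with
\[\theta=\delta+\frac{(1+\delta)mk}n<\delta+\frac{1+\delta}{1+\varepsilon}\leq1.\]
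For stability take $\delta:=1/20$ and $n:=\lceil21mk\rceil$, which gives $\theta\leq1/10$. In both cases Lemma \ref{recover} applies.

Under the last assumption of the theorem, condition (ii) of Lemma \ref{shifts} holds for both choices. The shifts are then explicit. Also either $q=p$ or $q\leq r^2$, so $\F_q$ can be constructed by exhaustive search. Bases of the $H_i$ are found by linear algebra.
\end{proof}

\section{Subspaces of small dimension}

For Theorem \ref{small} we use a different construction. It combines the Frobenius powers of \cite{GUV} with the folding of \cite{GR}. Collisions are counted as zeros of a determinant, as is done for linear subspaces in \cite{GK}.

\begin{proof}[Proof of Theorem \ref{small}]
The assumption gives $k\leq h$. So for $m\geq2$, Lemma \ref{cube} gives $\nu>\lfloor k\rfloor\lfloor m-1\rfloor\geq mk/6$.

For the construction let $b$ be minimal such that $q:=p^b$ satisfies $b(q-1)\geq r$. Then $b\leq2\log r$. Also $bq\leq4pr$: this is clear for $b=1$, and otherwise $r>(b-1)(q/p-1)\geq bq/(4p)$. Put
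\[n:=\lceil4000p^2mk\log r\rceil,\qquad w:=\lceil\log_p(2t)\rceil\leq2k,\qquad s:=\lfloor h/(3b^2)\rfloor.\]
The assumption on $h$ gives $n\leq r\leq q^2$ and $s\geq h/(6b^2)\geq2w/b$. Also $s\leq r/b\leq q-1$.

Let $\gamma$ generate $\F_q^*$ and let $\xi$ be a root of $X^{q-1}-\gamma$. Since $\xi^{q^j}=\gamma^j\xi$, the element $\xi$ has degree $q-1$ over $\F_q$. So we can embed $\F_p^r$ linearly in $\F_q(\xi)$. For $j\geq0$ let $g_{j,y}\in\F_q[X]$ be the polynomial of degree less than $q-1$ with $g_{j,y}(\xi)=y^{p^j}$. It depends $\F_p$-linearly on $y$, and
\begin{equation}\label{fold}
g_{j+b,y}(X)=g_{j,y}(\gamma X).
\end{equation}
Choose $\alpha_1,\ldots,\alpha_n\in\F_{q^3}^*$ in distinct cosets of $\F_q^*$, and define
\[\pi_i(y):=\bigl(g_{j,y}(\gamma^a\alpha_i)\bigr)_{0\leq j<b,\ 0\leq a<s}.\]
This map has rank at most $3b^2s\leq h$ over $\F_p$. Let $H_i$ be attached to it.

Let $1\leq|S|\leq2t$. Write each integer $e$ with $0\leq e<|S|$ in base $p$ as $e=\sum_{j<w}e_jp^j$, and consider
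\[\Delta(X):=\det\Bigl(\prod_{j<w}g_{j,y}(X)^{e_j}\Bigr)_{y\in S,\ 0\leq e<|S|}.\]
Then $\Delta(\xi)=\det(y^e)$ is a non-zero Vandermonde determinant. So $\Delta\neq0$, and its degree is at most $|S|wpq$.

Let $0\leq a<s-\lfloor(w-1)/b\rfloor$; there are at least $s/2$ such $a$. By \eqref{fold}, the value at $X=\gamma^a\alpha_i$ of the row indexed by $y$ depends only on $\pi_i(y)$. In each coset of $H_i^\perp$ meeting $S$, subtract one row from the others. This makes at least $N_{H_i}(S)/2$ rows divisible by $X-\gamma^a\alpha_i$. The points $\gamma^a\alpha_i$ are all distinct, so counting the zeros of $\Delta$ with multiplicity gives
\[\sum_{i=1}^nN_{H_i}(S)\leq\frac{4wpq}s|S|\leq96p^2mbw|S|\leq384p^2mk\log r\,|S|\leq\frac{n|S|}{10}.\]
The theorem now follows from Lemma \ref{recover}.
\end{proof}

\section{Extension to groups of the form $(\Z/N\Z)^r$}

The bounds of Theorem \ref{main} hold unchanged in $(\Z/N\Z)^r$ for every $N\geq2$, if subspaces of dimension $h$ are replaced by subgroups generated by at most $h$ elements. This includes the groups $(\Z/p^a\Z)^r$ discussed in Section 7 of \cite{Mo}.

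Indeed, take $b:=\lceil\log r\rceil$ in Lemma \ref{shifts}. By the Chinese remainder theorem there is a monic polynomial $g$ of degree $b$ which is irreducible modulo every prime divisor of $N$. Replace $\F_q$ by the ring $\Z[X]/(N,g)$, and let the $\beta_j$ be distinct polynomials of degree less than $b$ with coefficients in $\{0,1\}$. Their differences are non-zero in every residue field, and so they are units. Hence any $c$ or fewer of the $v_j$ are still independent. Let $H_i$ be generated by the rows of the matrix of $\pi_i$ over $\Z/N\Z$, so that $H_i^\perp=\ker\pi_i$. The proofs of Lemmas \ref{shifts}, \ref{marks}, \ref{collision} and \ref{recover} and of Theorem \ref{isol} then apply as they stand. For the lower bound, apply Lemma \ref{cube} in a quotient $\F_p^r$, where $p$ divides $N$.

\section{Further remarks}

If $H_1,\ldots,H_n$ are $\theta$-isolating, then every set $S$ with $|S|\leq2t$ meets on average at least $(1-\theta)|S|$ cosets of $H_i^\perp$. So the quotient maps form a linear lossless condenser. For fixed $\theta$ and $m\geq2$, Theorem \ref{isol} gives such a condenser with $O(mk)$ seeds as soon as $h\geq Cm^2k\log^2r$. The cube in Lemma \ref{cube} shows that linear maps cannot do with fewer, up to a constant factor. For $p=2$, after adding translates of the subspaces, the fast decoder of \cite{CI} can be used in place of $\ell^1$-minimization.

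Two questions are left open. For fixed $m$ and $k=o(r/\log^2r)$, with $t\to\infty$, we have only placed $\nu/\log t$ asymptotically between $\lceil m\rceil-1$ and $m$. More importantly, we do not know whether $\nu=O(mk)$ still holds when $p^h$ is only polynomial in $t$ and $r$, as it is in \cite{Mo} for fixed $p$. For Reed--Solomon subspaces this is close to Conjecture 4.3 of \cite{LP}.

\end{document}
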